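# SHARP DISTRIBUTION SENSITIVITY FOR CONVEX RECOURSE PROBLEMS WITH PRESCRIBED MARGINALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider convex stochastic programs with random right-hand side, complete recourse and any number of stages. The one-dimensional marginal distributions are prescribed and have finite means, and the expected cost is evaluated at the worst joint distribution. We determine exactly the largest loss that wrong marginals can cause in this class: it is a weighted sum of one-dimensional newsvendor losses.

For bounded marginal densities the loss is therefore at most quadratic in the uniform distance between quantile functions. The multipliers then obey a Lipschitz estimate, and so do the optimal solutions under quadratic growth. For two-stage linear problems, Lipschitz estimates hold without densities or growth. Replacing log-concave marginals by empirical ones from $n$ observations causes an expected loss of the optimal order $1/n$. We also prove a quadratic bound, with a different constant, for the classical model with independent stages whose densities are dominated by integrable functions of bounded variation.

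## 1. INTRODUCTION

Our subject is the *minimax recourse problem*

$$(1.1)\qquad \text{find } x\in S \text{ minimizing}\quad Z(x,P)=cx+\sup_{\mu\in\Pi(P)}\int Q(t-Tx)\,\mu(dt),$$

together with its convex multistage extensions. Here $S$ is closed and convex, and $Q(t)=\min\{qy\mid Wy=t,\ y\ge0\}$ is finite on $R^m$. The list $P=(P_1,\dots,P_m)$ consists of distributions on the line, and $\Pi(P)$ is the set of joint distributions with these marginals. All distributions in this paper have finite means.

In the general model the first decision $x$ is followed by finite-dimensional decisions $y=(y_1,\dots,y_N)$. The total cost is $f(x,y,t)\in R\cup\{+\infty\}$. A *policy* is a Borel map $y(\cdot)$ such that $y_k(t)$ depends only on the $t_i$ with $i$ in a given set $I_k$. We require $|y(t)|\le\sum_i g_i(t_i)$ for some finite, $P_i$-integrable Borel functions $g_i$. A pair $(x,y(\cdot))$ is a *strategy*. Put

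$$C(x,y(\cdot),P)=\sup_{\mu\in\Pi(P)}\int f(x,y(t),t)\,\mu(dt),$$

$$Z(x,P)=\inf_{y(\cdot)}C(x,y(\cdot),P),\qquad \varphi(P)=\inf_x Z(x,P),$$

and let $A(P)$ be the set of minimizers of $Z(\cdot,P)$. We make two assumptions.

**(A1)** $f$ is jointly convex and lower semicontinuous, and $\inf_{x,y}f(x,y,0)$ is finite.

**(A2)** (*Complete recourse.*) For each $i$ there are numbers $a_i\le b_i$ and a Borel map $r_i$ of at most linear growth such that, for all $x,y,t$ and all real $z$,

$$f(x,y+r_i(z),t+ze_i)\le f(x,y,t)+h_i(z),\qquad h_i(z)=\max(a_iz,b_iz).$$

The correction $r_i(z)$ changes only those $y_k$ with $i\in I_k$.

We call $w_i=b_i-a_i$ the *price range* of component $i$. Problem (1.1), when its value is finite, is the case with no variable $y$ and with $w_i=Q(e_i)+Q(-e_i)$. Multistage linear programs with finite value and complete recourse in every stage are also covered. There $r_i(\pm1)$ is found by solving the stage equations forward with right-hand side $\pm e_i$.

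We ask what is lost when a decision is computed from wrong marginals $\tilde P$. The main result is that every $\tilde x\in A(\tilde P)$ satisfies

$$(1.2)\qquad Z(\tilde x,P)-\varphi(P)\le\sum_{i=1}^m w_i\,\rho(\tilde P_i,P_i).$$

Here $\rho(\tilde P_i,P_i)$ is the largest loss of a newsvendor with unit price range who plans for $\tilde P_i$ and faces $P_i$. For every pair $P,\tilde P$ the bound is exact over the class of problems, and simple recourse is extremal. It involves the problem only through the price ranges, whatever the number of stages, variables or bases.

Section 2 derives the analytical properties of $\varphi$, and Section 3 proves (1.2). Section 4 gives Lipschitz estimates for solutions and multipliers, and Section 5 treats estimated marginals. These sections concern the minimax model. Section 6 carries the quadratic estimate over to the classical model with independent stages. Examples are given in Section 7.

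For a known joint distribution, Wang [1] showed that $\nabla Z$ is locally Lipschitz when the one-dimensional marginal densities are locally bounded in all linear coordinates. He obtained Lipschitz continuity of Kuhn–Tucker points along parametric families, under second order and nondegeneracy conditions. General perturbations were treated under growth or strong convexity conditions in [2], [3], [4], and multistage optimal values in [5].

Models with prescribed marginals go back to [6], [7]; see also [8], [9]. For one-stage decisions, the separable majorants used below are those of these papers and of Kellerer's duality theory [10]. Smoothness of the worst-case expectation is known when $Q$ is the maximum of the coordinates [11]. The general stability theory of minimax problems gives a loss of first order and, under quadratic growth, the Hölder exponent $1/2$ for solutions [12]. Fast sampling rates are known for the single newsvendor [13]. We know of no earlier second order bound for general recourse with prescribed marginals.

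## 2. ANALYTICAL PROPERTIES OF THE OPTIMAL VALUE

As in [1], we may perturb either the random variables or their distributions. We write $\varphi(\xi)$ for $\varphi(P)$ when $\xi_i$ has distribution $P_i$. The argument rests on the fact that $\varphi$ is convex in $\xi$ but is supported from above by functions linear in $P$.

By (A2),

$$f(x,y,t)\ge\inf f(\cdot,\cdot,0)-\sum_i h_i(-t_i),$$

so all expected costs are well defined and bounded below. The policies $y^0+\sum_i r_i(t_i)$ then show that $\varphi$ is finite.

If $Z(x^0,P)<\infty$ for some $P$, adding the constraint $x=x^0$ preserves (A1) and (A2). We call the result the problem *frozen* at $x^0$. Its optimal value is $Z(x^0,\cdot)$.

**2.1 Lemma.** *Let $0\le\lambda\le1$. For each $i$ let $\xi_i,\eta_i,\zeta_i$ be integrable random variables with $\zeta_i=E[(1-\lambda)\xi_i+\lambda\eta_i\mid\zeta_i]$. Then*

$$\varphi(\zeta)\le(1-\lambda)\varphi(\xi)+\lambda\varphi(\eta).$$

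*Proof.* Take strategies $(x^1,y^1)$ for $\xi$ and $(x^2,y^2)$ for $\eta$, both of finite cost. Let $\kappa_i(t_i)$ be the conditional distribution of $(\xi_i,\eta_i)$ given $\zeta_i=t_i$. Outside a null set it satisfies the assumed identity and integrates the functions dominating the two policies. On that null set replace it by the point mass at $(t_i,t_i)$.

Put $\kappa(t)=\bigotimes_i\kappa_i(t_i)$, $x=(1-\lambda)x^1+\lambda x^2$ and

$$y(t)=\int\big[(1-\lambda)y^1(s^1)+\lambda y^2(s^2)\big]\,\kappa(t)(ds^1,ds^2).$$

Since $\kappa(t)$ is a product, $y_k(t)$ depends only on the $t_i$ with $i\in I_k$. Thus $y$ is a policy for $\zeta$. Jensen's inequality gives

$$f(x,y(t),t)\le\int\big[(1-\lambda)f(x^1,y^1(s^1),s^1)+\lambda f(x^2,y^2(s^2),s^2)\big]\,d\kappa(t).$$

If $t$ has any joint distribution with the marginals of $\zeta$, then $s^1$ has the marginals of $\xi$ and $s^2$ those of $\eta$. Integrate, take the supremum over joint distributions, and then the infimum over the two strategies. □

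**2.2 Definition.** Let $u=(u_1,\dots,u_m)$, where $u_i:R\to R$ is convex with slopes in $[a_i,b_i]$. Write $\langle u,P\rangle=\sum_i\int u_i\,dP_i$. We call $u$ a *majorant* if $\varphi(\tilde P)\le\langle u,\tilde P\rangle$ for all $\tilde P$. It is a *multiplier at $P$* if in addition $\varphi(P)=\langle u,P\rangle$.

The function $u_i$ is the Lagrange multiplier of the constraint that prescribes the $i$-th marginal. Its right derivative $u_i'(t)$ is the price of component $i$ at level $t$. Its second derivative $u_i''$ is a nonnegative measure of mass at most $w_i$.

**2.3 Proposition.** *At every $P$ there are a multiplier $u$ and a sequence of strategies $(x^\nu,y^\nu)$ of at most linear growth such that*

$$\limsup_\nu C(x^\nu,y^\nu,\tilde P)\le\langle u,\tilde P\rangle\qquad\text{for all }\tilde P.$$

*Proof.* Let $\xi_i^\nu$ be conditional expectations of $\xi_i$ on finite partitions, with $\xi^\nu_i\to\xi_i$ in $L^1$. Denote their distributions by $P_i^\nu$. Lemma 2.1 with $\lambda=0$ gives $\varphi(P^\nu)\le\varphi(P)$. Choose a strategy $(x^\nu,y)$ with $C(x^\nu,y,P^\nu)\le\varphi(P)+1/\nu$.

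This worst-case cost is the value of a finite linear program. Its coefficients are finite, because the product measure belongs to $\Pi(P^\nu)$. By duality there are functions $v_i$ on the supports of the $P_i^\nu$ with

$$f(x^\nu,y(s),s)\le\sum_i v_i(s_i),\qquad \sum_i\int v_i\,dP_i^\nu\le\varphi(P)+1/\nu .$$

Define

$$u_i^\nu(t_i)=\min_\kappa\Big\{\int v_i\,d\kappa+h_i(t_i-\bar\kappa)\Big\},$$

where $\kappa$ ranges over the probability measures on the support of $P_i^\nu$ and $\bar\kappa$ is the mean of $\kappa$. This function is convex, has slopes in $[a_i,b_i]$, and is at most $v_i$ on that support.

Let $\kappa_i(t_i)$ be a Borel choice of minimizer, and set

$$y^\nu(t)=\int y\;d\bigotimes_i\kappa_i(t_i)+\sum_i r_i\big(t_i-\bar\kappa_i(t_i)\big).$$

This is a policy of at most linear growth. By (A2) and Jensen's inequality,

$$f(x^\nu,y^\nu(t),t)\le\sum_i u_i^\nu(t_i)\qquad\text{for all } t\in R^m .$$

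Hence $\varphi(\tilde P)\le C(x^\nu,y^\nu,\tilde P)\le\langle u^\nu,\tilde P\rangle$ for all $\tilde P$. Since the slopes are bounded, also

$$\langle u^\nu,P\rangle=\langle u^\nu,P^\nu\rangle+o(1)\le\varphi(P)+o(1).$$

Shift constants between the components so that $u_i^\nu(0)=0$ for $i\ge2$. Then $u^\nu_1(0)$ is bounded, and a subsequence of $u^\nu$ converges locally uniformly to some $u$. Along it, $\langle u^\nu,\tilde P\rangle\to\langle u,\tilde P\rangle$ for every $\tilde P$ by dominated convergence. □

Write $Du_i(t;z)$ for the directional derivative of $u_i$ at $t$ in direction $z$.

**2.4 Lemma.** *Let $u$ be a multiplier at the distribution of $\xi$. Let the $\eta_i$ be integrable, and put $\bar\eta_i=E[\eta_i\mid\xi_i]$. Then*

$$\varphi(\eta)\ge\varphi(\xi)-\sum_i E\,Du_i(\xi_i;\xi_i-\bar\eta_i).$$

*Proof.* For $\lambda>0$ let $\xi^\lambda=\xi+\lambda(\xi-\bar\eta)$. Then $(1+\lambda)\xi_i=E[\xi_i^\lambda+\lambda\eta_i\mid\xi_i]$. By Lemma 2.1,

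$$(1+\lambda)\varphi(\xi)\le\varphi(\xi^\lambda)+\lambda\varphi(\eta)\le\sum_iE\,u_i(\xi_i^\lambda)+\lambda\varphi(\eta).$$

Subtract $\varphi(\xi)=\sum_iE\,u_i(\xi_i)$, divide by $\lambda$, and let $\lambda\downarrow0$. □

The next result is the minimax counterpart of [1, Theorem 2.11]. It needs bounded marginal densities in the given coordinates only.

**2.5 Theorem.** *Suppose each $P_i$ has a density bounded by $K_i$. Then $\Phi(\chi)=\varphi(\xi-\chi)$ is convex and differentiable on $R^m$, and*

$$0\le\Phi(\chi+z)-\Phi(\chi)-\nabla\Phi(\chi)z\le\tfrac12\sum_i w_iK_iz_i^2 .$$

*In particular $\nabla\Phi$ has Lipschitz constant $\max_i w_iK_i$.*

*Proof.* Convexity follows from Lemma 2.1. If $u$ is a multiplier at the distribution of $\xi-\chi$, then

$$\Phi(\chi+z)\le\sum_iE\,u_i(\xi_i-\chi_i-z_i),$$

with equality at $z=0$. The second derivative of the $i$-th term is an integral of translates of the density against $u_i''$, so it is at most $w_iK_i$. A convex function touched from above by a differentiable function is differentiable at the point of contact, with the same gradient. This gives the displayed inequalities, and the Lipschitz bound is their standard consequence. □

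For (1.1), take $f=Q$ with no decisions. Then $Z(x,P)=cx+\Phi(Tx)$.

## 3. THE LOSS CAUSED BY WRONG MARGINALS

Let $F_i,\tilde F_i$ be the distribution functions of $P_i,\tilde P_i$, and put

$$\delta_i=\sup_{0<v<1}|F_i^{-1}(v)-\tilde F_i^{-1}(v)|,\qquad \varepsilon_i=\sup_t|F_i(t)-\tilde F_i(t)| .$$

For $0\le p\le1$, a newsvendor who orders $\tau$ pays $E[p(\xi_i-\tau)_++(1-p)(\tau-\xi_i)_+]$. The right derivative of this cost is $F_i(\tau)-p$. Its excess over the infimum is therefore

$$(3.1)\qquad\begin{aligned}R_i(\tau,p)&=\int_\tau^\infty(p-F_i(z))_+\,dz+\int_{-\infty}^\tau(F_i(z)-p)_+\,dz\\&=\int_0^p(F_i^{-1}(v)-\tau)_+\,dv+\int_p^1(\tau-F_i^{-1}(v))_+\,dv .\end{aligned}$$

The order $\tau$ is optimal for $\tilde P_i$ exactly when $\tilde F_i(\tau-)\le p\le\tilde F_i(\tau)$. Define $\rho_i=\rho(\tilde P_i,P_i)$ as the supremum of $R_i(\tau,p)$ over these pairs.

At most one integral in the first line of (3.1) is nonzero. For such a pair its integrand is at most $|F_i-\tilde F_i|$, and it vanishes when $|z-\tau|>\delta_i$. Hence $\rho_i\le\int|F_i-\tilde F_i|\,dz<\infty$, and

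$$(3.2)\qquad \rho_i\le\varepsilon_i\delta_i;\qquad\quad \rho_i\le\tfrac12K_i\delta_i^2\ \text{ if $P_i$ has a density bounded by $K_i$.}$$

**3.3 Theorem.** *Assume (A1) and (A2), and let $P,\tilde P$ be arbitrary lists of marginals.*

*(i) Every multiplier $\tilde u$ at $\tilde P$ satisfies $0\le\langle\tilde u,P\rangle-\varphi(P)\le\sum_iw_i\rho_i$.*

*(ii) Every $\tilde x\in A(\tilde P)$ satisfies $Z(\tilde x,P)-\varphi(P)\le\sum_iw_i\rho_i$. Moreover, there are policies $y^\nu$, chosen without reference to $P$, such that for every $P$*

$$\limsup_\nu C(\tilde x,y^\nu,P)\le\varphi(P)+\sum_iw_i\rho_i .$$

*(iii) Fix $P$, $\tilde P$ and $w$. The supremum of $Z(\tilde x,P)-\varphi(P)$, over all problems with price ranges $w$ and all $\tilde x\in A(\tilde P)$, equals $\sum_iw_i\rho_i$. Two-stage problems with simple recourse already give this supremum.*

*Proof.* (i) The lower bound holds by definition. Let $U$ be uniform on $(0,1)$, and put

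$$\xi_i=F_i^{-1}(U),\qquad\tilde\xi_i=\tilde F_i^{-1}(U),\qquad\bar\xi_i=E[\xi_i\mid\tilde\xi_i].$$

Lemma 2.4, applied at $\tilde\xi$ with $\eta=\xi$, gives $\langle\tilde u,P\rangle-\varphi(P)\le\sum_iB_i(\tilde u_i)$, where

$$B_i(g)=E\big[g(\xi_i)-g(\tilde\xi_i)+Dg(\tilde\xi_i;\tilde\xi_i-\bar\xi_i)\big].$$

The functional $B_i$ vanishes on affine functions. Up to an affine function,

$$\tilde u_i(t)=\int[g_\tau(t)-g_\tau(0)]\,\tilde u_i''(d\tau),\qquad g_\tau(t)=(t-\tau)_+ .$$

Dominated convergence and Fubini's theorem give $B_i(\tilde u_i)=\int B_i(g_\tau)\,\tilde u_i''(d\tau)$. Since $\tilde u_i''$ has mass at most $w_i$, it suffices to show that $B_i(g_\tau)\le\rho_i$.

Condition the integrand of $B_i(g_\tau)$ on $\tilde\xi_i$. There are three cases.

- On $\{\tilde\xi_i<\tau\}$ we obtain $E[(\xi_i-\tau)_+\mid\tilde\xi_i]$.
- On $\{\tilde\xi_i>\tau\}$ we obtain $E[(\xi_i-\tau)_+\mid\tilde\xi_i]+\tau-\bar\xi_i$, which equals $E[(\tau-\xi_i)_+\mid\tilde\xi_i]$.
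- On $\{\tilde\xi_i=\tau\}$ we obtain $E[(\xi_i-\tau)_+\mid\tilde\xi_i]+(\tau-\bar\xi_i)_+$. Here $\bar\xi_i$ is constant. The expression agrees with the first case if $\bar\xi_i\ge\tau$, and with the second otherwise.

Up to null sets, $\{\tilde\xi_i<\tau\}=\{U<\tilde F_i(\tau-)\}$ and $\{\tilde\xi_i>\tau\}=\{U>\tilde F_i(\tau)\}$. By the second line of (3.1), $B_i(g_\tau)=R_i(\tau,p)$ with $p=\tilde F_i(\tau)$ or $p=\tilde F_i(\tau-)$. Both values are at most $\rho_i$.

(ii) Apply Proposition 2.3 at $\tilde P$ to the problem frozen at $\tilde x$. It yields policies $y^\nu$ and a list $\tilde u$ with

$$\varphi\le Z(\tilde x,\cdot)\le\limsup_\nu C(\tilde x,y^\nu,\cdot)\le\langle\tilde u,\cdot\rangle .$$

Equality holds throughout at $\tilde P$, because $\tilde x$ is optimal there. So $\tilde u$ is also a multiplier of the original problem, and (i) applies.

(iii) Choose admissible pairs $(\tau_i,p_i)$ with $R_i(\tau_i,p_i)$ close to $\rho_i$, and let

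$$f(x,t)=\sum_iw_i\big[p_i(t_i-x_i)_++(1-p_i)(x_i-t_i)_+\big].$$

Then $\tau=(\tau_1,\dots,\tau_m)$ belongs to $A(\tilde P)$, and its loss under $P$ is $\sum_iw_iR_i(\tau_i,p_i)$. □

No regularity is asked of $\tilde P$ in (3.2). For instance, rounding marginals with bounded densities to a grid of mesh $\theta$ loses at most $\frac18\theta^2\sum_iw_iK_i$.

## 4. LIPSCHITZ ESTIMATES FOR SOLUTIONS AND MULTIPLIERS

**4.1 Corollary.** *Suppose each $P_i$ has a density bounded by $K_i$, and $A(P)\neq\emptyset$. Suppose there are $\gamma,r>0$ such that*

$$Z(x,P)\ge\varphi(P)+\gamma\,\mathrm{dist}(x,A(P))^2\quad\text{whenever }\mathrm{dist}(x,A(P))\le r .$$

*If $\sum_iw_iK_i\delta_i^2<2\gamma r^2$, then every $\tilde x\in A(\tilde P)$ satisfies*

$$\mathrm{dist}(\tilde x,A(P))\le\Big(\frac1{2\gamma}\sum_iw_iK_i\delta_i^2\Big)^{1/2}.$$

*Proof.* Averaging strategies shows that $Z(\cdot,P)$ is convex. So points farther than $r$ from $A(P)$ have loss at least $\gamma r^2$. Now apply Theorem 3.3 and (3.2). □

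If $P_i$ has density at least $k_i>0$ on an interval carrying both $P_i$ and $\tilde P_i$, then $\delta_i\le\varepsilon_i/k_i$. In that case all estimates in terms of $\delta_i$ become estimates in terms of the distribution functions.

The multipliers need no growth assumption, because for them growth is automatic.

**4.2 Lemma.** *Let the $P_i$ be atomless, let $u$ be a multiplier at $P$, and let $v$ be any majorant. Let $G_i$ be the distribution function of $\pi_i=u_i'(\xi_i)$. Let $\Omega_i$ be the set of $(z,s)$ with $s$ strictly between $u_i'(z)$ and $v_i'(z)$. Then*

$$\langle v,P\rangle-\varphi(P)\ge\sum_i\iint_{\Omega_i}|F_i(z)-G_i(s)|\,dz\,ds .$$

*For fixed $s$, the difference $F_i(z)-G_i(s)$ does not change sign on the section $\Omega_i(s)=\{z\mid(z,s)\in\Omega_i\}$.*

*Proof.* Let $\eta_i$ be a Borel function of $\xi_i$ with $|\eta_i-\xi_i|\le M$. Almost surely $u_i$ is differentiable at $\xi_i$, so Lemma 2.4 gives

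$$\sum_iE\,v_i(\eta_i)\ge\varphi(\eta)\ge\varphi(P)+\sum_iE\,\pi_i(\eta_i-\xi_i).$$

Consequently

$$\langle v,P\rangle-\varphi(P)\ge\sum_iE\int_{\xi_i}^{\eta_i}(\pi_i-v_i'(z))\,dz .$$

Take for $\eta_i$ the smallest maximizer of the integral on $[\xi_i-M,\xi_i+M]$, and let $M\to\infty$. Since $v_i'$ is nondecreasing, the integral increases to

$$\int_{\xi_i}^\infty(\pi_i-v_i'(z))_+\,dz+\int_{-\infty}^{\xi_i}(v_i'(z)-\pi_i)_+\,dz .$$

Regard these two terms as areas in the $(z,s)$-plane.

If $v_i'(z)<s<u_i'(z)$, the point $(z,s)$ is counted in the first area on the event $\{\xi_i<z,\ \pi_i>s\}$. Since $\pi_i\le s$ implies $\xi_i<z$, this event has probability $F_i(z)-G_i(s)$.

If $u_i'(z)<s<v_i'(z)$, the point is counted in the second area on $\{\xi_i>z,\ \pi_i\le s\}$. Since $\xi_i\le z$ implies $\pi_i\le s$, this event has probability $G_i(s)-F_i(z)$.

Fubini's theorem gives the inequality. By monotonicity of $u_i'$ and $v_i'$, the two cases cannot both occur for the same $s$. □

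**4.3 Theorem.** *Suppose each $P_i$ has a density bounded by $K_i$. Any multipliers $u$ at $P$ and $\tilde u$ at $\tilde P$ satisfy*

$$\sum_{i:\,w_i>0}\frac{\|\tilde u_i'-u_i'\|^2_{L^1(P_i)}}{w_iK_i}\le2\sum_iw_i\rho_i\le\sum_iw_iK_i\delta_i^2 .$$

*In particular, the price functions $u_i'$ are unique $P_i$-almost everywhere.*

*Proof.* Apply Lemma 4.2 with $v=\tilde u$. The variable $F_i(\xi_i)$ is uniform, and $F_i-G_i(s)$ has one sign on $\Omega_i(s)$. Therefore

$$\int_{\Omega_i(s)}|F_i-G_i(s)|\,dz\ge\frac1{K_i}\int_{\Omega_i(s)}|F_i-G_i(s)|\,dP_i\ge\frac{P_i(\Omega_i(s))^2}{2K_i}.$$

Also $\int_{a_i}^{b_i}P_i(\Omega_i(s))\,ds=\|\tilde u_i'-u_i'\|_{L^1(P_i)}$. Integrate over $s$ and use the Cauchy–Schwarz inequality, Theorem 3.3(i) and (3.2). □

Equality holds for a newsvendor with $0<p<1$ whose uniform demand is shifted slightly.

For two-stage linear problems we can remove the density and growth assumptions, at the price of a constant that depends on the matrices. The next lemma adapts the proximity arguments of [14] and [15].

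**4.4 Lemma.** *For every matrix $M$ there is a constant $C_M$ with the following property. Let $Y=\{v\mid Mv\le d\}$, and let*

$$J(v)=\sum_e\int_0^{v_e}\gamma_e(s)\,ds,\qquad\tilde J(v)=\sum_e\int_0^{v_e}\tilde\gamma_e(s)\,ds$$

*be finite and continuous on $Y$. Let $0\le\delta<\infty$. Suppose that $\tilde\gamma_e(s')\ge\gamma_e(s)$ and $\gamma_e(s')\ge\tilde\gamma_e(s)$ whenever $s'\ge s+\delta$ and both points are interior to the range of $v_e$ on $Y$. Then every minimizer of $J$ on $Y$ is within $C_M\delta$ of a minimizer of $\tilde J$ on $Y$.*

*Proof.* The kernels of the rows of $M$ and the coordinate hyperplanes cut the space into finitely many closed polyhedral cones. For each cone fix finitely many generators, scaled so that their nonzero coordinates have absolute value at least one.

Let $v$ minimize $J$, and let $v^1\in Y$. Write $v^1-v=\sum_l\alpha_lg^l$, with $\alpha_l\ge0$ and the $g^l$ generating one cone. Put

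$$v^2=v+\sum_l\min(\alpha_l,\delta)g^l,\qquad z=v^1-v^2 .$$

No row of $M$ changes sign on the cone, so $v^2$ and $v+z$ belong to $Y$. If $z_e>0$, then some $l$ has $\alpha_l>\delta$ and $g^l_e\ge1$, whence $v_e^2\ge v_e+\delta$. Likewise $z_e<0$ implies $v^2_e\le v_e-\delta$. Comparing the integrals coordinate by coordinate, we get

$$\tilde J(v^1)-\tilde J(v^2)\ge J(v+z)-J(v)\ge0 .$$

Moreover $|v^2-v|\le C_M\delta$, where $C_M$ is the sum of the norms of all generators. Hence a minimizer of $\tilde J$ on the part of $Y$ within $C_M\delta$ of $v$ minimizes $\tilde J$ on all of $Y$. □

**4.5 Theorem.** *Consider (1.1) with $S=\{x\mid Bx\le d\}$ and finite optimal value. Let $\Lambda(P)$ be the set of Kuhn–Tucker vectors of the constraints $Bx\le d$. There is a constant $L$, depending only on $W,q,T,B$, such that the following hold for all $P$ and $\tilde P$.*

*(i) If $\max_i\delta_i<\infty$, every point of $A(P)$ is within $L\max_i\delta_i$ of a point of $A(\tilde P)$.*

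*(ii) Every point of $\Lambda(P)$ is within $L\max_i\varepsilon_i$ of a point of $\Lambda(\tilde P)$.*

*Proof.* We first reduce the problem to simple recourse, in the manner of [7], [9]. Write $Q(t)=\max_j\pi^jt$, with finitely many $\pi^j$. Let $s_{i0}<s_{i1}<\cdots$ be the distinct values of $\pi_i^j$, and put $\Delta_{ik}=s_{ik}-s_{i,k-1}$ for $k\ge1$. We claim that $Z(x,P)$ is the minimum over $(\theta,\tau)$ of

$$(4.6)\qquad cx+\theta+\sum_is_{i0}E\xi_i+\sum_{i,k}\Delta_{ik}E(\xi_i-\tau_{ik})_+$$

subject to

$$(4.7)\qquad\theta\ge-\pi^jTx+\sum_{i,k:\ s_{ik}\le\pi_i^j}\Delta_{ik}\tau_{ik}\qquad\text{for all }j .$$

Indeed, (4.7) implies $Q(t-Tx)\le\theta+\sum_is_{i0}t_i+\sum_{i,k}\Delta_{ik}(t_i-\tau_{ik})_+$ for all $t$. So (4.6) is at least $Z(x,P)$.

Conversely, let $u$ be a multiplier at $P$ for the cost $Q(t-Tx)$, with $x$ fixed. Testing with point masses gives $Q(t-Tx)\le\sum_iu_i(t_i)$. The conjugates therefore satisfy $\sum_iu_i^*(\pi_i^j)\le\pi^jTx$, and all $u_i^*(s_{ik})$ are finite. Put

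$$\theta=-\sum_iu_i^*(s_{i0}),\qquad\tau_{ik}=\frac{u_i^*(s_{ik})-u_i^*(s_{i,k-1})}{\Delta_{ik}} .$$

Then (4.7) holds. Since $\tau_{ik}$ is nondecreasing in $k$,

$$s_{i0}t-u_i^*(s_{i0})+\sum_{k\ge1}\Delta_{ik}(t-\tau_{ik})_+=\max_{k\ge0}\,[s_{ik}t-u_i^*(s_{ik})]\le u_i(t).$$

Taking expectations proves the claim.

(i) Minimize (4.6) over the polyhedron given by (4.7) and $Bx\le d$. The derivative in $\tau_{ik}$ is $\Delta_{ik}(F_i-1)$, and the other derivatives are constants. Lemma 4.4 applies with $\delta=\max_i\delta_i$.

(ii) Attach multipliers $p_j$ to (4.7) and $\lambda$ to $Bx\le d$. For $0\le G\le1$ we have

$$\inf_\tau\,[(1-G)\tau+E(\xi_i-\tau)_+]=\int_G^1F_i^{-1}(v)\,dv .$$

Up to a sign and an additive constant, the dual problem is therefore to minimize

$$\lambda d+\sum_{i,k}\Delta_{ik}\int_0^{G_{ik}}F_i^{-1}(v)\,dv$$

subject to

$$\lambda\ge0,\quad p\ge0,\quad\sum_jp_j=1,\quad c+\lambda B=\sum_jp_j\pi^jT,\quad G_{ik}=\sum_{j:\ \pi^j_i<s_{ik}}p_j .$$

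The primal objective is finite and convex and its constraints are affine. So there is no duality gap, and the dual optimum is attained [16, Theorem 28.2]. The same holds when $\lambda$ is fixed and only (4.7) is dualized. Hence $\Lambda(P)$ consists of the $\lambda$-components of the dual solutions.

Finally, $\tilde F_i^{-1}(v')\ge F_i^{-1}(v)$ whenever $v'\ge v+\varepsilon_i$, and symmetrically. Lemma 4.4 applies to the dual problem with $\delta=\max_i\varepsilon_i$. □

## 5. ESTIMATED MARGINALS

We return to the general model. Let $\tilde P_i$ be the empirical distribution of $n_i$ independent observations from $P_i$. Observations of different components may be dependent in any way. We assume that $P_i$ has a density and that

$$(5.1)\qquad F_i(1-F_i)\le\sigma_iF_i'\quad\text{almost everywhere.}$$

For a log-concave density, (5.1) holds with $\sigma_i$ equal to $\sqrt3$ times the standard deviation [17, Section 4].

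The proof below offsets the sampling error against the growth in Lemma 4.2. This device is familiar from statistical learning [18].

**5.2 Theorem.** *Assume (A1), (A2) and (5.1). Let $\alpha\ge0$, and let $\tilde x$ be a measurable choice with $Z(\tilde x,\tilde P)\le\varphi(\tilde P)+\alpha$. Then*

$$E\,Z(\tilde x,P)-\varphi(P)\le2\alpha+34\sum_i\frac{w_i\sigma_i}{n_i}.$$

*Proof.* Fix a multiplier $u$ at $P$. Let $v$ be a multiplier at $\tilde P$ of the problem frozen at $\tilde x$. It is a majorant for the original problem, and the loss of $\tilde x$ is at most $H=\langle v-u,P\rangle$.

We have $\langle v,\tilde P\rangle\le\varphi(\tilde P)+\alpha\le\langle u,\tilde P\rangle+\alpha$. Integration by parts then gives

$$H\le\alpha+\sum_i\int|v_i'-u_i'|\,|\tilde F_i-F_i|\,dz=\alpha+\sum_i\iint_{\Omega_i}|\tilde F_i-F_i|\,dz\,ds .$$

Write $H=2H-H$. Use this upper bound for $2H$ and Lemma 4.2 for $-H$. We obtain

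$$(5.3)\qquad H\le2\alpha+\sum_i\int_{a_i}^{b_i}\!\!\int_R\big(2|\tilde F_i(z)-F_i(z)|-|F_i(z)-G_i(s)|\big)_+\,dz\,ds .$$

The functions $G_i$ are not random. Fix $i$ and $s$, drop the index, and put $p=G(s)$. It remains to show that the inner integral has expectation at most $34\sigma/n$. By symmetry we may assume $p\le1/2$.

Put $\beta=F(z)$, $V=\beta(1-\beta)$, $d=|\beta-p|$ and $X=\tilde F(z)-F(z)$. The binomial moments give

$$E|X|\le\sqrt{V/n},\qquad EX^4\le V/n^3+3V^2/n^2 .$$

Also $(2|X|-d)_+\le\min(2|X|,\,2X^4/d^3)$. Points with $V=0$ contribute nothing, and elsewhere (5.1) gives $dz\le\sigma\,d\beta/V$. Split the range of $\beta$ at $d=\ell$, where $\ell^2=(p+1/n)/n$. Note that $\ell\ge1/n$.

For $d\le\ell$ we use $V^{-1/2}\le\beta^{-1/2}+(1-\beta)^{-1/2}$. Over this range each of the two terms has integral at most $4\ell/\sqrt{p+\ell}\le4/\sqrt n$. The contribution is at most $16\sigma/n$.

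For $d>\ell$ we use $V\le p+d$. The contribution is at most

$$4\sigma\int_\ell^\infty\frac{n^{-3}+3(p+r)n^{-2}}{r^3}\,dr\le4\sigma\Big(\frac3{2n}+\frac3n\Big)=\frac{18\sigma}n .\qquad\square$$

For log-concave marginals no decision rule improves this order in the worst case. Take $f=\frac12\sum_iw_i|t_i-x_i|$ and independent samples. Let $P_i$ be normal with standard deviation $s_i$ and mean $\pm s_i/\sqrt{n_i}$, the signs being independent and fair.

Under any rule, $x_i$ fails to have the sign of the mean with probability at least $0.15$. On that event component $i$ loses at least $0.12\,w_is_i/n_i$. So for some choice of signs the expected loss is at least $\frac1{60}\sum_iw_is_i/n_i$.

## 6. THE CLASSICAL MODEL

In this section $\xi_1,\dots,\xi_m$ are *independent random vectors* of dimensions $d_1,\dots,d_m$, and $\Pi(P)$ is replaced by the single product measure. We keep (A1). We assume (A2) for displacements $z\in R^{d_i}$ of the $i$-th block, with $h_i(z)=L_i|z|$ and $L_i>0$. The case $m=1$ contains the convex problems of [1], and general $m$ covers multistage programs with independent stages.

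Call a distribution on $R^d$ *$K$-regular* if it has a density and, for all convex 1-Lipschitz $u$ and all $\delta>0$,

$$E\max_{|z|\le\delta}\big[u(\xi+z)-u(\xi)-\nabla u(\xi)z\big]\le K\delta^2 .$$

**6.1 Lemma.** *A density on the line bounded by $K_0$ is $2K_0$-regular. A density on $R^d$ is $2(d+1)^2V$-regular if it is dominated by an integrable $g$ with $\|g(\cdot+z)-g\|_{L^1}\le V|z|$ for all $z$.*

The second case includes all bounded densities with bounded support and all log-concave densities.

*Proof.* On the line, the maximum for $u=(\cdot-\tau)_+$ is $(\delta-|\xi-\tau|)_+$. Its mean is at most $K_0\delta^2$. For general $u$, integrate against $u''$, which has mass at most 2.

In $R^d$ let $\zeta$ be uniform on the ball of radius $(d+1)\delta$ about the origin. At $\xi=t$ the bracket is a nonnegative convex function of $z$. Its value at $z$ is at most its mean over the ball of radius $d\delta$ about $z$. For $|z|\le\delta$ this mean is at most $(1+1/d)^dE[u(t+\zeta)-u(t)]$. The last expectation is nonnegative, so we may replace the density by $g$. Since $E\zeta=0$,

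$$\int g(t)\,E[u(t+\zeta)-u(t)]\,dt=\int_0^1\!E\!\int\nabla u(t)\zeta\,[g(t-s\zeta)-g(t)]\,dt\,ds\le\tfrac12V(d+1)^2\delta^2 .$$

Finally $(1+1/d)^d<4$. □

**6.2 Theorem.** *In the classical model let each $P_i$ be $K_i$-regular, with $K_i>0$. Suppose that $P_i$ and $\tilde P_i$ are the distributions of vectors with $|\tilde\xi_i-\xi_i|\le\delta_i$ almost surely. Then every $\tilde x\in A(\tilde P)$ satisfies*

$$Z(\tilde x,P)-\varphi(P)\le4\Big(\sum_i\delta_i\sqrt{L_iK_i}\Big)^2 .$$

*Proof.* Lemma 2.1 remains true, because its kernels carry product measures to product measures. Thus $\varphi$ is convex in the random vectors. So is $\Psi(\eta)=Z(\tilde x,\xi+\eta)$, where only the distributions of the separate blocks $\xi_i+\eta_i$ are used.

Fix $i$ and the distributions of the other blocks. Repeat the proof of Proposition 2.3 for the frozen problem, discretizing and averaging in block $i$ only. In place of the dual solution, take for $v_i(s_i)$ the expected cost over the other blocks when block $i$ equals $s_i$. This gives a convex $L_i$-Lipschitz function $u_i$ with

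$$\Psi(\eta)\le E\,u_i(\xi_i+\eta_i)$$

whenever $\eta$ vanishes outside block $i$, and with equality at $\eta=0$. For such $\eta$, regularity yields

$$\Psi(\eta)\le\Psi(0)+E\,\nabla u_i(\xi_i)\eta_i+L_iK_i\|\eta_i\|_\infty^2 .$$

A general bounded $\eta$ is a convex combination of the one-block perturbations $\eta_i/\lambda_i$, with weights $\lambda_i$ proportional to $\sqrt{L_iK_i}\,\|\eta_i\|_\infty$. Zero blocks are omitted. Put $\ell(\eta)=\sum_iE\,\nabla u_i(\xi_i)\eta_i$. Convexity gives the second of the inequalities

$$0\le\Psi(\eta)-\Psi(0)-\ell(\eta)\le\Big(\sum_i\sqrt{L_iK_i}\,\|\eta_i\|_\infty\Big)^2 .$$

The first follows from convexity and the second, applied to $-\lambda\eta$ with $\lambda\downarrow0$.

Now take $\eta=\tilde\xi-\xi$. Then $\varphi(\xi+\eta)=\Psi(\eta)$, and so

$$\varphi(\xi)\ge2\varphi(\xi+\eta)-\varphi(\xi+2\eta)\ge2\Psi(\eta)-\Psi(2\eta)\ge\Psi(0)-4\Big(\sum_i\delta_i\sqrt{L_iK_i}\Big)^2 .\qquad\square$$

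Under quadratic growth, a Lipschitz estimate for first-stage solutions follows as in Corollary 4.1. We do not claim that the constant in Theorem 6.2, or its dependence on $m$, is sharp.

## 7. EXAMPLES

(1) Take the problem of [1, Section 6] with $S=R$ and only the marginals prescribed. Here $c=1$, $T=(1,1)^\top$ and

$$Q(t)=t_1+t_2+2\max(0,-t_1,-t_2),\qquad w_1=w_2=2 .$$

We have $\mathrm{Prob}(\min(\xi_1,\xi_2)\le z)\le\min(1,F_1(z)+F_2(z))$, with equality for the countermonotone coupling. Therefore

$$Z(x,P)=E(\xi_1+\xi_2)-x+2\int_{-\infty}^x\min\big(1,F_1(z)+F_2(z)\big)\,dz .$$

Let the marginals be uniform on $[-a,a]$ and $[-b,b]$, with $a>b>0$. The solution is $-ab/(a+b)$, and on $(-b,0)$

$$Z''=\frac1a+\frac1b=w_1K_1+w_2K_2 .$$

Shifting both marginals by a small $\delta$ shifts the solution by $\delta$ and causes the loss $\frac12(w_1K_1+w_2K_2)\delta^2$. This nonseparable problem thus gives equality in Theorems 2.5 and 3.3.

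For normal marginals, $Z''$ jumps at the point where $F_1+F_2=1$. So Theorem 2.5 cannot be improved to twice continuous differentiability, even for smooth densities.

(2) A known dependence can make a problem more sensitive than (1.2) allows. Let $\xi_1=\xi_2$ be uniform and $f=|t_1-t_2-x|$. Shifting $\xi_1$ by $\delta$ causes the loss $\delta$, although both marginal densities are bounded.

Independence restores the quadratic order but not the constant. Let the $\xi_i$ be independent standard normal variables, and let $f=|t_1+\dots+t_m-x|$. Shift every mean by $\delta$. As $\delta\to0$ the loss is asymptotic to $m^{3/2}\delta^2/\sqrt{2\pi}$, whereas $\sum_iw_i\rho_i\le m\delta^2/\sqrt{2\pi}$. Any analogue of (1.2) for the classical model must therefore carry an additional factor of at least $\sqrt m$.
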